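# LOWER BOUNDS AND TWO-SIDED MOMENT INEQUALITIES FOR *L*-STATISTICS WITH NONMONOTONE KERNELS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with a common distribution function $F$, their order statistics $X_{n:1}\le\dots\le X_{n:n}$, and the sum

$$L_n=\sum_{i=1}^n c_i\,h(X_{n:i}),\qquad |c_i|\le 1, \tag{1}$$

where $h$ is a measurable function. Borisov and Baklanov [1] call (1) an *L-statistic with separated kernel*. Their estimates have two notable features: the kernel need not be monotone, and no regularity is required of the weights. For $h\in C^1(\mathbb R)$, weights with zero sum, and an explicit centering $\gamma_n$, Theorem 4 of [1] gives

$$\|L_n+\gamma_n\|_p\le C\sqrt n\,\bigl(H_F+p\,\alpha_p^{1/p}\bigr),\qquad p\ge2, \tag{2}$$

where

$$H_F=\int\sqrt{F(t)(1-F(t))}\,|h'(t)|\,dt,\qquad \alpha_p=\mathbf E\Bigl(\int|F(t)-\mathbf I\{X_1<t\}|\,|h'(t)|\,dt\Bigr)^p .$$

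Both characteristics involve $|h'|$. They ignore all cancellation in an oscillating kernel and give no information about a rough one.

We determine how far (2) can be improved. Assuming only $\mathbf E|h(X_1)|^p<\infty$, we find the maximum of $\|L_n+\gamma_n\|_p$ over the weights up to an absolute factor, for every $n$ and every $p\ge2$. For bounded kernels this yields matching upper and lower bounds for the tails. For square-integrable kernels we also find the exact limit of the maximal variance divided by $n$. It is infinite unless $h\circ F^{-1}$ agrees almost everywhere with a function of locally bounded variation. Thus some smoothness of the kind assumed in [1] is necessary, whatever the centering.

Further upper bounds and limit theorems for generalized $L$-statistics appear in [2, 3]. The bias of (1) for mildly smooth weight functions was studied in [4], and variance and concentration bounds for individual order statistics in [5, 6]. For equal weights, (1) is a sum of independent random variables, whose moments are known up to absolute factors [7, 8]. We know of no earlier two-sided estimate or converse theorem for arbitrary weights and a general kernel.

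Several ideas in the proofs come from elsewhere. The lower bound for the variance is a covariance argument in the manner of Cacoullos [9]. Averaging with a variable step to bound a $K$-functional is a standard device of approximation theory [10]. Lemma 4 is a Poisson counterpart of Davie's estimate for Brownian motion [11]. We prove it by the forward–backward martingale method of Lyons and Zheng [12], which was applied to Davie's estimate in [13]. The removal of conditioning on one half of the interval follows Lemma 2 of [1].

## 2. Statement of the Main Results

**2.1. The maximal variance.** Put $f=h\circ F^{-1}$. We may assume that

$$L_n=L_n(f)=\sum_{i=1}^n c_if(U_{n:i}),$$

where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$. Functions on $(0,1)$ are regarded as random variables with respect to Lebesgue measure, and $\|\cdot\|_p$ is the $L^p$-norm. The letter $C$ denotes absolute positive constants, and $\asymp$ denotes inequalities in both directions with such constants.

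Call the intervals $I_i=((i-1)/n,\,i/n]$ *cells*, and put

$$\bar f_i=n\int_{I_i}f(t)\,dt,\qquad \mu_{ni}=\mathbf Ef(U_{n:i}).$$

Let $f_n$ and $m_n$ be the step functions equal on $I_i$ to $\bar f_i$ and $\mu_{ni}$ respectively. After integration by parts, the centering of [1] becomes $\gamma_n=-\sum c_i\bar f_i$. We take this as its definition.

If a function $a$ agrees almost everywhere with a right-continuous function of locally bounded variation on $(0,1)$, let $|da|$ be the variation measure of the latter and put

$$\sigma^2(a)=\iint(s\wedge t-st)\,|da|(s)\,|da|(t).$$

Otherwise put $\sigma(a)=\infty$. By Hoeffding's covariance identity, $\sigma^2(a)=\operatorname{Var}V(U_1)$, where $V$ is nondecreasing and $dV=|da|$.

**Theorem 1.** *Let $f\in L^2(0,1)$. Then, for every $n$,*

$$(n+2)\,\sigma^2(m_{n+1})\le\max_{|c_i|\le1}\operatorname{Var}L_n\le n\,\sigma^2(f). \tag{3}$$

*The lower bound is provided by the weights $c_i=\operatorname{sign}(\mu_{n+1,i+1}-\mu_{n+1,i})$. Moreover,*

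$$\lim_{n\to\infty}\frac1n\max_{|c_i|\le1}\operatorname{Var}L_n=\sigma^2(f)\in[0,\infty]. \tag{4}$$

For $f(t)=t$, both inequalities in (3) are equalities.

To compare with (2), let $h\in C^1(\mathbb R)$ and $v(x)=\int_0^x|h'(t)|\,dt$. At $X_1=z$, the inner integral in $\alpha_p$ equals $\mathbf E|v(z)-v(X_1)|$. Hence

$$\sigma^2(f)\le\operatorname{Var}v(X_1)\le\alpha_2\le2\operatorname{Var}v(X_1).$$

The first inequality is an equality if the support of $F$ is an interval. For such $F$, the condition $\alpha_2<\infty$ is therefore necessary for any bound of order $\sqrt n$ in (2).

**2.2. Two-sided inequalities for moments and tails.** The quantities to be estimated are

$$M_{n,p}=\max_{|c_i|\le1}\|L_n+\gamma_n\|_p,\qquad D_{n,p}=\max_{|c_i|\le1}\|L_n-\mathbf EL_n\|_p .$$

We will use three characteristics:

$$B_n=\sum_{i=1}^n|\mu_{ni}-\bar f_i|,\qquad S_{n,p}=\Bigl\|\sum_{i=1}^n(f(U_i)-\mathbf Ef)\Bigr\|_p,$$

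$$K(u,\delta)=\inf_a\bigl\{\|u-a\|_1+\delta\,\sigma(a)\bigr\}.$$

Here $B_n$ is the maximal bias, and the order of $S_{n,p}$ is given explicitly in [7]. The functional $K$ measures how well $u$ can be approximated in $L^1$ by functions of moderate variation. For a step function $u$, it is the value of a convex minimization problem in $n$ variables (see Section 3.1).

**Theorem 2.** *Let $n\ge1$, $p\ge2$, $f\in L^p(0,1)$, and $\delta=\sqrt{p/n}$. Then*

$$M_{n,p}\asymp B_n+S_{n,p}+nK(f_n,\delta), \tag{5}$$

$$C^{-1}\{S_{n,p}+nK(m_n,\delta)\}\le D_{n,p}\le C\{S_{n,p}+nK(f_n,\delta)\}. \tag{6}$$

*The constants do not depend on $n$, $p$, $h$, or $F$.*

The expressions in braces in (6) differ by at most $B_n$. When $B_n$ dominates, (6) need not determine the order of $D_{n,p}$. Relation (5) has no such limitation.

Under the conditions of [1], we have $B_n\le\sqrt nH_F$ by the argument leading to [1, (32)]. Also $nK(f_n,\delta)\le\sqrt{np\,\alpha_2}$, and the Marcinkiewicz–Zygmund inequality gives $S_{n,p}\le C\sqrt{np}\,\alpha_p^{1/p}$. So (5) contains (2), with $\sqrt p$ in place of $p$.

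REMARK. The restriction $\sum c_i=0$ of [1] affects only the term $S_{n,p}$. Indeed, if $M^0_{n,p}$ is the maximum under this restriction, then subtracting the mean weight gives $M^0_{n,p}\le M_{n,p}\le2M^0_{n,p}+S_{n,p}$. The same holds for $D_{n,p}$.

**Corollary 1.** *Fix $p\ge2$ and $f\in L^p(0,1)$. Then $D_{n,p}=O(\sqrt n)$ if and only if $\sigma(f)<\infty$. Furthermore, $M_{n,p}=O(\sqrt n)$ if and only if $\sigma(f)<\infty$ and $B_n=O(\sqrt n)$.*

**Corollary 2.** *Let $|f-\mathbf Ef|\le b$, $\tau^2=\operatorname{Var}f>0$, and $2\le p\le n\tau^2/b^2$. Put*

$$R=B_n+\tau\sqrt{np}+nK\bigl(f_n,\sqrt{p/n}\bigr).$$

*Then*

$$\sup_{|c_i|\le1}\mathbf P\{L_n+\gamma_n\ge CR\}\le e^{-p},\qquad \sup_{|c_i|\le1}\mathbf P\{L_n+\gamma_n\ge R/C\}\ge e^{-Cp}.$$

**2.3. Examples.** The first example describes the behavior of a rough kernel. The second concerns the situation discussed in the Remark of [1], where the second moment is finite but $H_F=\infty$.

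**Proposition.** *The following hold, with constants depending only on $\beta$ or $s$.*

1. *Let $F$ be uniform on $(0,1)$, $0<\beta<1$, and $h(x)=\sum_{j\ge0}2^{-\beta j}\cos(2\pi2^jx)$. Then*
$$M_{n,p}\asymp n(p/n)^{\beta/2},\qquad 2\le p\le n.$$
*For $C_\beta n^{-\beta/2}\le y\le C_\beta^{-1}$,*
$$-\log\sup_{|c_i|\le1}\mathbf P\{L_n+\gamma_n\ge ny\}\asymp n\,y^{2/\beta}.$$

2. *Let $h(x)=x$, $1/2<s<1$, and $u(t)=t^{-1/2}\log^{-s}(e^2/t)$. Put $\tilde u(t)=u(4^{-j})$ for $4^{-j-1}<t\le4^{-j}$, $j\ge0$, so that $\tilde u\le u\le2\tilde u$. The distributions of $-u(U_1)$ and $-\tilde u(U_1)$ both have finite variance and $H_F=\infty$. For the first, $M_{n,2}\asymp\sqrt n$. For the second, $M_{n,2}\ge C_s^{-1}\sqrt n\,(\log n)^{1-s}$ for all large $n$ of the form $4^J$.*

By item 2, the condition $H_F<\infty$ is not necessary for a bound of order $\sqrt n$, yet it cannot be dropped. Moreover, no condition involving only the order of magnitude of the quantile function is both necessary and sufficient.

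None of the terms in (5) can be omitted. The third dominates in item 1 when $1\ll p\ll n$, and the first dominates for $\tilde u$. The second dominates for $f(t)=\cos2\pi\omega t$ when $n$ and $p$ are fixed and $\omega\to\infty$.

## 3. Proofs of the Main Results

**3.1. Proof of Theorem 1.** We begin with some properties of $\sigma$ and $K$. Let $A$ range over the concave functions on $[0,1]$ with $A(0)=A(1)=0$ and $\int(A')^2\le1$. Since $\int A\,dV=\operatorname{Cov}(V,-A')$, we have

$$\sigma(a)=\sup_A\int A\,|da|=\sup_A\ \sup\Bigl\{\int aY'\,dt:\ Y\in C_c^1(0,1),\ |Y|\le A\Bigr\}. \tag{7}$$

Indeed, the first supremum is attained at $-A'=(V-\mathbf EV)/\sigma(a)$ if $0<\sigma(a)<\infty$, and one truncates $V$ if $\sigma(a)=\infty$. The last expression is the dual description of variation. It equals $+\infty$ when $a$ is not of locally bounded variation.

Thus $\sigma$ is an extended seminorm, lower semicontinuous under convergence in the sense of distributions. In addition,

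$$|K(u,\delta)-K(u^*,\delta)|\le\|u-u^*\|_1. \tag{8}$$

Averaging over the cells does not increase $\sigma$, because $|\bar a_{i+1}-\bar a_i|\le\bar V_{i+1}-\bar V_i$ and averaging does not increase the variance of $V$. Hence

$$K(f_n,\delta)\le K(f,\delta)\le\delta\,\sigma(f), \tag{9}$$

and for a step function $u$ the infimum defining $K$ may be taken over step functions.

**Lemma 1.** *Let $\sigma(a)<\infty$, and let $w\le\infty$ be the total variation of $a$. Then $\operatorname{Var}L_n(a)\le n\sigma^2(a)$ and, for $p\ge2$,*

$$\|L_n(a)-\mathbf EL_n(a)\|_p\le C\bigl(\sqrt{np}\,\sigma(a)+pw\bigr).$$

PROOF. Increase one observation from $x$ to $y$. No order statistic decreases, so $L_n(a)$ changes in absolute value by at most the increment of $\sum_iV(U_{n:i})$. This increment is $V(y)-V(x)$.

Consequently, the Doob martingale differences of $L_n(a)$ with respect to $U_1,\dots,U_n$ are bounded by $w$ and have conditional variances at most $\sigma^2(a)$. Orthogonality gives the first assertion, and Bernstein's inequality for martingales gives the second. Lemma 1 is proven.

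PROOF OF THEOREM 1. The upper bound in (3) is contained in Lemma 1. For the lower bound, put $t_i=i/(n+1)$ and $d_i=\mu_{n+1,i+1}-\mu_{n+1,i}$. The form of the beta densities gives

$$\mathbf Ef(U_{n:i})U_{n:i}=t_i\mu_{n+1,i+1},\qquad \mathbf Ef(U_{n:i})(1-U_{n:i})=(1-t_i)\mu_{n+1,i}.$$

Therefore $\operatorname{Cov}(f(U_{n:i}),U_{n:i})=t_i(1-t_i)d_i$. The regression of $U_{n:j}$ on $U_{n:i}$ is linear, and

$$\operatorname{Cov}(U_{n:i},U_{n:j})=\frac{t_i\wedge t_j-t_it_j}{n+2}.$$

It follows that

$$\operatorname{Cov}(f(U_{n:i}),U_{n:j})=d_i\,(t_i\wedge t_j-t_it_j).$$

Take $c_i=\operatorname{sign}d_i$ and $\Theta=\sum_j|d_j|U_{n:j}$. The function $m_{n+1}$ has jumps $d_i$ at the points $t_i$, so

$$\operatorname{Cov}(L_n,\Theta)=\sigma^2(m_{n+1}),\qquad \operatorname{Var}\Theta=\frac{\sigma^2(m_{n+1})}{n+2}.$$

The Cauchy–Schwarz inequality completes the proof of (3).

For a continuous function $\psi$ on $[0,1]$,

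$$\int m_n\psi\,dt=\int f(t)\sum_{i=1}^n\bar\psi_i\binom{n-1}{i-1}t^{i-1}(1-t)^{n-i}\,dt\to\int f\psi\,dt,$$

since the polynomials under the integral converge uniformly to $\psi$. By (7), $\liminf\sigma(m_n)\ge\sigma(f)$. Together with (3), this gives (4). Theorem 1 is proven.

**3.2. Proof of Theorem 2.** Fix $n$ and $p$, and write $D=D_{n,p}$, $S=S_{n,p}$, and $q=64\lceil p\rceil$.

We use two elementary facts. First, $\mathbf E\cosh(\xi/4)\le e^{Cp}$ implies $\|\xi\|_p\le C'p$. Second, if $\Psi\ge0$, $\mathbf E\Psi=1$, and $\mathbf E\Psi^2\le e^{\kappa p}$, then

$$|\mathbf E\Psi\xi|\le e^\kappa\|\xi\|_p, \tag{10}$$

because $\|\Psi\|_{p/(p-1)}\le\|\Psi\|_2^{2/p}$ by interpolation. Taking $\Psi=\prod(1+\varphi(U_i))$ in (10), we obtain

$$n\Bigl|\int f\varphi\,dt\Bigr|\le eS\quad\text{whenever}\quad\varphi\ge-1,\quad \int\varphi\,dt=0,\quad n\|\varphi\|_2^2\le p. \tag{11}$$

The first lemma reduces the problem to bounded kernels.

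**Lemma 2.** *Let $\mathbf Ef=0$ and $S=p/6$. Put $f^{(1)}=f\mathbf I\{|f|\le1\}$ and $f^{(2)}=f-f^{(1)}$. Then*

$$n\|f^{(1)}\|_2^2\le p,\qquad n\|f^{(2)}\|_1\le p,\qquad \Bigl\|\sum_i|f^{(2)}(U_i)|\Bigr\|_p\le2p.$$

PROOF. Put $\chi=\max(-1,\min(1,f))$, $w=n\|\chi\|_2^2$, and $\varepsilon=\frac12\min(1,\sqrt{p/w})$. Applying (11) to $\varphi=\varepsilon(\chi-\mathbf E\chi)$, we get

$$\varepsilon w\le\varepsilon n\int f\chi\,dt\le ep/6<p/2.$$

This excludes $w>p$. Hence $w\le p$, $\varepsilon=1/2$, and $n\int f\chi\,dt\le p$, which gives the first two assertions.

Let $\epsilon_i$ be independent random signs, independent of the sample. By symmetrization and the contraction principle,

$$\Bigl\|\sum_i|f^{(2)}(U_i)|\Bigr\|_p\le p+2\Bigl\|\sum_i\epsilon_i|f^{(2)}(U_i)|\Bigr\|_p\le p+2\Bigl\|\sum_i\epsilon_if(U_i)\Bigr\|_p\le p+4S.$$

Lemma 2 is proven.

The lower bound is obtained by changing the distribution of the spacings.

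**Lemma 3.** *If $|f|\le1$, then $nK(m_n,\delta)\le C(D+p)$.*

PROOF. For $n\le8q$ it suffices to take $a=0$, so let $n>8q$. For real $x\in(0,n+1)$, denote by $\mu(x)$ the mean of $f$ under the beta distribution with parameters $x$ and $n+1-x$. Then $|\mu|\le1$ and $\mu(i)=\mu_{ni}$.

Call a nonnegative sequence $(z_i)_{q\le i\le n-q}$ *admissible* if

$$z_q,\ z_{n-q}\le q/4,\qquad |z_{i+1}-z_i|\le1/4,\qquad \sum(z_{i+1}-z_i)^2\le p.$$

We claim that every admissible sequence satisfies

$$\sum_{i=q}^{n-q}|\mu(i+z_i)-\mu(i)|\le CD. \tag{12}$$

Extend $z$ linearly to $z_0=z_{n+1}=0$ and put $\varepsilon_j=z_j-z_{j-1}$. Then $|\varepsilon_j|\le1/4$, $\sum\varepsilon_j=0$, and $\sum\varepsilon_j^2\le p+q/8\le Cp$. Let $\Delta_1,\dots,\Delta_{n+1}$ be the spacings of the sample, and put

$$\Psi=\prod_{j=1}^{n+1}\frac{\Delta_j^{\varepsilon_j}}{\Gamma(1+\varepsilon_j)}.$$

This is the density of the Dirichlet law with parameters $1+\varepsilon_j$ relative to the law of the spacings. Thus $\mathbf E\Psi f(U_{n:i})=\mu(i+z_i)$ and

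$$\mathbf E\Psi^2=\prod_j\frac{\Gamma(1+2\varepsilon_j)}{\Gamma(1+\varepsilon_j)^2}\le\exp\Bigl\{C\sum_j\varepsilon_j^2\Bigr\}.$$

Now (12) follows from (10) with $\xi=L_n-\mathbf EL_n$ and $c_i=\operatorname{sign}(\mu(i+z_i)-\mu(i))$.

Let $\mathscr A$ be the compact convex set of concave sequences $A_0,\dots,A_n$ with $A_0=A_n=0$ and $\sum(A_{i+1}-A_i)^2\le p$. For a step function $a$ with values $a_i$, the extremal function in (7) is linear on each cell. Hence

$$\sqrt{np}\,\sigma(a)=\max_{A\in\mathscr A}\sum_{i=1}^{n-1}A_i|a_{i+1}-a_i|.$$

The expression in braces below is convex in $a$ and affine in $A$. By the minimax theorem,

$$nK(m_n,\delta)\le\max_{A\in\mathscr A}\ \min_{a\in[-1,1]^n}\Bigl\{\sum_{i=1}^n|\mu(i)-a_i|+\sum_{i=1}^{n-1}A_i|a_{i+1}-a_i|\Bigr\}. \tag{13}$$

Fix $A\in\mathscr A$ and put $i_*=\min(i,n-i)$. The Cauchy–Schwarz inequality gives $A_i\le\sqrt{pi_*}$, and concavity gives $|A_{i+1}-A_i|\le A_i/i_*$. Therefore

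$$A_q,\ A_{n-q}\le q/8,\qquad |A_{i+1}-A_i|\le1/8\quad(q\le i\le n-q).$$

Put $\ell_i=1+A_i$. For every $u\in[0,1]$, the three sequences

$$z_i=u\ell_i,\qquad z_i=u,\qquad z_i=u+(1-u)\ell_i+u\ell_{i+1} \tag{14}$$

are admissible. Define

$$a_i=\int_0^1\mu(i+u\ell_i)\,du=\frac1{\ell_i}\int_i^{i+\ell_i}\mu(x)\,dx,\qquad q\le i\le n-q,$$

and put $a_i=a_q$ for $i<q$ and $a_i=a_{n-q}$ for $i>n-q$. Integrating (12) over $u$ for the first sequence in (14), we find

$$\sum_{i=1}^n|\mu(i)-a_i|\le CD+4q. \tag{15}$$

For $q\le i<n-q$ we have the identity

$$\ell_{i+1}(a_{i+1}-a_i)=\int_{i+\ell_i}^{i+1+\ell_{i+1}}(\mu(x)-a_i)\,dx-\int_i^{i+1}(\mu(x)-a_i)\,dx .$$

Both intervals have length at most $9/8$. As $u$ runs over $[0,1]$, the point $i+z_i$ traverses them at constant speed, for the third and second sequences in (14) respectively. Since $A_i\le\ell_{i+1}$, relations (12) and (15) give

$$\sum_iA_i|a_{i+1}-a_i|\le C(D+p).$$

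We substitute this and (15) into (13). Lemma 3 is proven.

For the upper bound we must show that oscillation of the kernel inside the cells contributes no more than it does to a sum of independent variables. In the next two lemmas, $N$ is a right-continuous Poisson process of rate 1, and $c:\{0,1,\dots\}\to[-1,1]$ is arbitrary.

We use the standard exponential inequality for a counting process with intensity $\lambda(t)$ and a bounded predictable process $H$:

$$\mathbf E\exp\Bigl\{\int H\,(dN-\lambda\,dt)-\int(e^H-1-H)\lambda\,dt\Bigr\}\le1. \tag{16}$$

**Lemma 4.** *Let $T>0$, and let a bounded function $g$ vanish outside $[T,3T]$ and have integral zero. Suppose that $G(t)=\int_0^tg$ satisfies $|G|\le2$, and put $v=\int G^2\,dt$. Then $W=\int g(t)\,c(N(t))\,dt$ satisfies*

$$\mathbf Ee^{\pm(W-\mathbf EW)}\le e^{Cv}.$$

PROOF. Integration by parts gives

$$W=\int G(t)\{c(N(t-))-c(N(t))\}\,dN(t)=\xi_1-\xi_2+\xi_3,$$

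where

$$\xi_1=\int G(t)\,c(N(t-))\,(dN(t)-dt),\qquad \xi_2=\int G(t)\,c(N(t))\Bigl(dN(t)-\frac{N(t)}t\,dt\Bigr),$$

$$\xi_3=\int G(t)\,c(N(t))\,\frac{t-N(t)}t\,dt .$$

We show that $\mathbf E\cosh6\xi_j\le e^{Cv}$ for $j=1,2,3$. For $\xi_1$, this is immediate from (16).

As $t$ decreases from $3T$, the jumps of $N$ occur with intensity $N(t)/t$, and $c(N(t))$ is predictable in reversed time. Apply (16) in reversed time with $H=\pm12\,G\,c(N)$, and note that $\int G^2N(t)t^{-1}dt\le vN(3T)/T$. The Cauchy–Schwarz inequality yields

$$\mathbf Ee^{\pm6\xi_2}\le\bigl(\mathbf Ee^{CvN(3T)/T}\bigr)^{1/2}=\exp\bigl\{\tfrac32T(e^{Cv/T}-1)\bigr\}\le e^{C'v},$$

since $v\le8T$.

Finally, put $\kappa=\int|G(t)|\,t^{-1}dt$, so that $\kappa\le\sqrt{2v/T}\le4$. By Jensen's inequality,

$$\mathbf E\cosh6\xi_3\le\sup_{t\le3T}\mathbf E\cosh\{6\kappa(N(t)-t)\}\le e^{CT\kappa^2}\le e^{2Cv}.$$

Convexity now gives $\mathbf E\cosh2W\le e^{Cv}$. If $W'$ is an independent copy of $W$, then

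$$\mathbf Ee^{\pm(W-\mathbf EW)}\le\mathbf E\cosh(W-W')\le\mathbf E\cosh2W.$$

Lemma 4 is proven.

**Lemma 5.** *Let $g$ have bounded support contained in $[q,\infty)$. Suppose that $|g|\le2$, $\int g^2\,dt\le p$, and $\int_{j-1}^jg\,dt=0$ for every integer $j$. Then, for some constant $y_0$,*

$$\Bigl\|\int g(t)\,c(N(t-))\,dN(t)-y_0\Bigr\|_p\le Cp.$$

PROOF. The primitive $G(t)=\int_0^tg$ vanishes at the integers. Hence $|G|\le2$ and $\int G^2\le\int g^2\le p$. For $k\ge0$ put

$$T_k=2^{k-1}q,\qquad J_k=(2T_k,4T_k],\qquad v_k=\int_{J_k}G^2\,dt,\qquad W_k=\int_{J_k}g(t)\,c(N(t))\,dt.$$

Let $\mathscr F_t$ be the filtration of $N$. Then $\mathbf E(W_k\mid\mathscr F_{T_k})=\phi_k(N(T_k))$, where

$$\phi_k(x)=\int_{J_k}g(t)\,\mathbf Ec(x+N(t-T_k))\,dt.$$

The integral in the statement of the lemma equals $\xi_0+Y_0+Y_1+Z$, where

$$\xi_0=\int g(t)\,c(N(t-))(dN(t)-dt),\qquad Z=\sum_k\phi_k(N(T_k)),$$

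and $Y_0$, $Y_1$ are the sums of $W_k-\phi_k(N(T_k))$ over even and odd $k$.

By (16), $\mathbf Ee^{\pm\xi_0}\le e^{Cp}$. Next, $W_k$ is $\mathscr F_{T_{k+2}}$-measurable. Given $\mathscr F_{T_k}$, Lemma 4 applies to $W_k$ with $T=T_k$, the process restarted at $T_k$, and the sequence $c$ shifted by $N(T_k)$. Successive conditioning gives

$$\mathbf Ee^{\pm Y_j}\le\exp\Bigl\{C\sum_kv_k\Bigr\}\le e^{Cp},\qquad j=0,1.$$

It remains to treat $Z$. Write $\nabla c(x)=c(x+1)-c(x)$. Since $\frac d{du}\mathbf Ec(x+N(u))=\mathbf E\nabla c(x+N(u))$, integration by parts gives

$$\nabla\phi_k(x)=-\int_{J_k}G(t)\,\mathbf E\nabla^2c(x+N(t-T_k))\,dt.$$

Furthermore,

$$\mathbf E\nabla^2c(x+N(u))=\mathbf E\,c(x+N(u))\Bigl\{\frac{N(u)(N(u)-1)}{u^2}-\frac{2N(u)}u+1\Bigr\}.$$

The expression in braces has second moment $2/u^2$. As $t-T_k\ge T_k$ on $J_k$, we obtain $|\nabla\phi_k|\le2\sqrt{v_k/T_k}$.

Thus $Z$ is a function of the independent Poisson variables $\eta_j=N(T_j)-N(T_{j-1})$, where $T_{-1}=0$. It is Lipschitz in $\eta_j$ with constant

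$$\Lambda_j=2\sum_{k\ge j}\sqrt{v_k/T_k}\le2\sqrt{4p/q}\le1/2.$$

By symmetrization with an independent copy $\eta_j'$, the conditional exponential moments of order $\pm1$ of the $j$th Doob martingale difference of $Z$ are at most

$$\mathbf E\cosh\{\Lambda_j(\eta_j-\eta_j')\}\le\exp\{2T_j(\cosh\Lambda_j-1)\}\le e^{CT_j\Lambda_j^2}.$$

Young's convolution inequality gives

$$\sum_jT_j\Lambda_j^2=4\sum_j\Bigl(\sum_{k\ge j}2^{-(k-j)/2}\sqrt{v_k}\Bigr)^2\le C\sum_kv_k\le Cp.$$

Hence $\mathbf Ee^{\pm(Z-\mathbf EZ)}\le e^{Cp}$. By convexity,

$$\mathbf E\cosh\{(\xi_0+Y_0+Y_1+Z-\mathbf EZ)/4\}\le e^{Cp},$$

and we may take $y_0=\mathbf EZ$. Lemma 5 is proven.

**Lemma 6.** *If $|f|\le1$ and $n\|f\|_2^2\le p$, then $D\le C\{nK(f_n,\delta)+p\}$.*

PROOF. Since $D\le2n$, we may assume $n>8q$. Choose $a$ with

$$n\|f_n-a\|_1+\sqrt{np}\,\sigma(a)\le nK(f_n,\delta)+p.$$

Truncating $a$ at the levels $\pm1$ increases neither term. Next, replace $a$ on $(0,q/n)$ and $(1-q/n,1)$ by its values at $q/n$ and $1-q/n$. This does not increase $\sigma(a)$ and adds at most $4q$ to the first term.

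Let $w$ be the total variation of the resulting function $a$. The function $V$ is now constant on the two end intervals, and its values there differ by $w$. Hence $\sigma^2(a)\ge qw^2/(2n)$, so that $pw\le\sqrt{np}\,\sigma(a)$. Lemma 1 gives the required bound for $L_n(a)-\mathbf EL_n(a)$.

For any function $r$ with $|r|\le2$, we have $\mathbf E\exp\sum_i|r(U_i)|\le\exp\{4n\|r\|_1\}$. Therefore

$$\|L_n(r)\|_p\le C(n\|r\|_1+p).$$

This gives the required bound for $r=f_n-a$, and also for the part of $f-f_n$ supported on the first and last $q$ cells.

Split the rest of $f-f_n$ at the point $\lfloor n/2\rfloor/n$. By the reflection $t\mapsto1-t$, it suffices to consider one part $r$, supported on $[q/n,k/n]$ with an integer $k\le(n+1)/2$. We have $|r|\le2$ and $n\|r\|_2^2\le p$, and $r$ has integral zero over every cell.

The variable $L_n(r)$ depends only on the points $nU_i$ lying in $[0,k]$. These points are distributed as the jumps of $N$ in $[0,k]$ conditioned on $N(n)=n$. The density of their law relative to the unconditioned law is at most

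$$\frac{\max_j\mathbf P\{N(n-k)=j\}}{\mathbf P\{N(n)=n\}}\le C.$$

Apply Lemma 5 with $g(t)=r(t/n)$ and $c(x)=c_{x+1}$, putting $c_i=0$ for $i>n$. We obtain $\|L_n(r)-y_0\|_p\le Cp$, whence $\|L_n(r)-\mathbf EL_n(r)\|_p\le2Cp$. Summing the contributions completes the proof. Lemma 6 is proven.

PROOF OF THEOREM 2. All terms in (5) and (6) are homogeneous in $f$ and do not change when a constant is added to $f$. The case of constant $f$ is trivial, so we may assume $\mathbf Ef=0$ and $S=p/6$.

By Lemma 2 and (8), replacing $f$ by $f^{(1)}$ changes each of $D$, $nK(f_n,\delta)$, and $nK(m_n,\delta)$ by at most $4p=24S$. Lemmas 3 and 6 apply to $f^{(1)}$ and give

$$nK(m_n,\delta)\le C(D+S),\qquad D\le C\{nK(f_n,\delta)+S\}.$$

The choice $c_i\equiv1$ shows that $S\le D$. This proves (6).

Since $B_n=\max_c|\mathbf E(L_n+\gamma_n)|$, we have

$$\max(B_n,D/2)\le M_{n,p}\le B_n+D.$$

By (8), $n|K(f_n,\delta)-K(m_n,\delta)|\le B_n$. Hence (5) follows from (6). Theorem 2 is proven.

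**3.3. Proofs of the corollaries and the Proposition.**

PROOF OF COROLLARY 1. Sufficiency follows from Theorem 2, (9), and $S_{n,p}=O(\sqrt n)$. Necessity follows from (4) and the inequalities $D_{n,2}\le D_{n,p}\le2M_{n,p}$ and $B_n\le M_{n,p}$.

PROOF OF COROLLARY 2. Taking $\varphi=\sqrt{p/n}\,(f-\mathbf Ef)/\tau$ in (11), we get $S_{n,p}\ge e^{-1}\tau\sqrt{np}$. Bernstein's inequality gives $S_{n,2p}\le C\tau\sqrt{np}$. Since $K(f_n,\sqrt2\,\delta)\le\sqrt2\,K(f_n,\delta)$, Theorem 2 yields

$$R/C\le M_{n,p}\le M_{n,2p}\le CR.$$

The upper bound for the tail follows from Markov's inequality.

For the lower bound, let $\xi=L_n+\gamma_n$ with weights attaining $M_{n,p}$. By the Paley–Zygmund inequality,

$$\mathbf P\{|\xi|\ge\|\xi\|_p/2\}\ge(1-2^{-p})^2\bigl(\|\xi\|_p/\|\xi\|_{2p}\bigr)^{2p}\ge e^{-Cp}.$$

It remains to reverse the signs of the weights if necessary.

PROOF OF THE PROPOSITION. Constants may now depend on $\beta$ or $s$.

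In item 1, the function $f=h$ is bounded and Hölder continuous of order $\beta$. Hence

$$B_n\le Cn^{1-\beta/2},\qquad S_{n,p}\le Cn\delta,\qquad \|f-f_n\|_1\le Cn^{-\beta}\le C\delta^{2\beta}.$$

Let $a$ be the partial sum of the series over $2^j\le1/\delta$. Then $\|f-a\|_1\le C\delta^\beta$ and $\sigma(a)\le\|a'\|_1\le C\delta^{\beta-1}$. By (5) and (9), $M_{n,p}\le Cn\delta^\beta$.

For the reverse inequality, let $\delta\le1/4$, take $\omega=2^j\in[1/\delta,2/\delta)$, and put

$$Y(t)=(8\omega)^{-1}\sin^2(\pi t)\sin(2\pi\omega t).$$

Then $|Y'|\le1$ and $|Y(t)|\le\delta\,t(1-t)$. Integration by parts and (7) show that $\int fY'\,dt\le K(f,\delta)$. The frequencies of $Y$ are $\omega$ and $\omega\pm1$, and the last two are not powers of 2. So $\int fY'\,dt=\pi\omega^{-\beta}/16$.

By (8), $K(f_n,\delta)\ge\delta^\beta/C$ whenever $\delta$ is smaller than some $\delta_0(\beta)$. For $\delta_0\le\delta\le1$, we use instead (11) with $\varphi=\delta\cos2\pi t$, which gives $S_{n,p}\ge n\delta/(2e)$. This proves the moment estimate. The tail estimate follows from Corollary 2 on taking $p$ equal to a sufficiently small, and then a sufficiently large, multiple of $ny^{2/\beta}$.

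In item 2, the sign of the kernel is immaterial. Differentiation shows that $u$ is decreasing and log-convex, hence convex. Also $u\in L^2$, since $2s>1$. We can write

$$\tilde u=u(1)+\sum_{j\ge1}w_j\mathbf I_{(0,4^{-j}]},\qquad w_j=u(4^{-j})-u(4^{1-j})\asymp2^jj^{-s}.$$

Thus $H_F\asymp\sum j^{-s}=\infty$ for both distributions. By monotonicity, $\sigma^2$ coincides with the variance in both cases and is finite.

For $f=u$ and $i<n$, Jensen's inequality gives $\mu_{ni}\ge u(i/(n+1))\ge\bar f_{i+1}$. Since $\mu_{nn}\ge0$ and $\sum(\mu_{ni}-\bar f_i)=0$, we obtain

$$B_n=2\sum_i(\bar f_i-\mu_{ni})^+\le2\bar f_1\le2\sqrt n\,\|u\|_2.$$

Hence $M_{n,2}\asymp\sqrt n$ by (5) and (9).

For $f=\tilde u$ and $n=4^J$, let $\phi(i)$ be the distance from the integer $i\ge0$ to the set $\{0,1,4,4^2,\dots\}$. Interpolate $\phi$ linearly and put $c_i=\phi(i)-\phi(i-1)$. Let $\nu_j$ be the number of observations $U_i$ in $(0,4^{-j}]$. Since $\phi(n4^{-j})=0$ for all $j\ge1$,

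$$B_n\ge\mathbf E(L_n+\gamma_n)=\sum_{j\ge1}w_j\,\mathbf E\phi(\nu_j).$$

All terms are nonnegative. The Berry–Esseen inequality gives $\mathbf E\phi(\nu_j)\ge\sqrt{n4^{-j}}/C$ for $1\le j\le J-j_0$, where $j_0$ is an absolute constant. Therefore $M_{n,2}\ge B_n\ge\sqrt n\,J^{1-s}/C$ for large $J$. The Proposition is proven.
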